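# Detecting dependence on a grid: exact boundary and optimal tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ćmiel and Ledwina (2024) test independence by averaging the largest absolute values of the estimated quantile dependence function over a $d\times d$ grid. They prove consistency against a fixed smooth copula when $d=o(\sqrt n)$, a condition that excludes the grid they recommend. We determine the power of this test uniformly over all copulas, measuring dependence by the population value of its statistic. With the recommended tuning, the detection boundary is $\{2\sqrt{\log\log n}+O(1)\}/\sqrt n$, and no test has a smaller one. For every $d<n$ and every number of averaged values, we find both the separation rate of the test and the minimax rate. The two always agree when $d$ is of order $n$. They never agree when $d=O(\sqrt n)$ and a vanishing fraction of the values is averaged. A simple modification is rate optimal on all grids with $d<n$. Finally, the original test is consistent against all copulas if and only if $d\to\infty$.

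**Content**

*Paper:* 1. Introduction. 2. Quantile dependence function and related test statistics. 3. Finite-sample bounds and hard alternatives. 4. Detection boundary, separation rates, and consistency. 5. Conclusion and discussion. References.

*Supplementary Material:* A.1. Auxiliary results. A.2. Proofs.

## 1. Introduction

Dependence between two variables is often concentrated in the tails, where the copula is necessarily close to the independence copula. To make it visible, one can divide the difference by the null standard deviation of its estimate. This leads to the quantile dependence function $q$ of Ledwina (2015). The weight is unbounded, which makes the power of tests based on large values of the estimated $q$ hard to analyse.

Several lines of work bear on this question. Weighted empirical copula processes were studied under smoothness assumptions, and with milder weights, by Berghaus et al. (2017) and Berghaus and Segers (2018). Recent limit theorems concern the checkerboard process of a smooth copula (Choudhury et al. (2026)) and dependence maps on a finite grid (Medovikov (2026)). Suprema of standardised empirical processes with known margins were treated by Eicker (1979), Jaeschke (1979), and Einmahl (1996). Minimax results on independence are available for classes of smooth densities (Berrett et al. (2021), Albert et al. (2022)) and for Gaussian mixtures (Arias-Castro et al. (2020)). Tests that sum the largest of many statistics appear in Kim and Akritas (2010). In one dimension, the boundary $\sqrt{2\log\log n}$ is known for detecting a change point (Verzelen et al. (2023)).

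The results closest to ours are due to Ćmiel and Ledwina (2020, 2024). The first paper proves the consistency of a supremum-type test that stays much farther than $n^{-1/2}$ from the edges of the unit square. The second introduces the statistic $T_n$ studied here. Its Theorem 1 states that $T_n$ is consistent against a fixed copula with continuous partial derivatives, provided that the grid size satisfies $d(n)\to\infty$ and $d(n)/\sqrt n\to0$. The authors recommend $d(n)$ of order $n$ on the basis of simulations, and leave the asymptotic effect of the tuning parameters open.

We strengthen that theorem in three ways.

The first contribution is the exact detection boundary of $T_n$, up to a bounded additive term, in a range of parameters that includes the recommended ones. The result is uniform over all copulas, singular ones included, and is matched by a lower bound for all tests.

The second contribution is a formula for the separation rate of $T_n$, valid for every $d(n)<n$ and every smoothing parameter, together with the minimax rate. It shows exactly when $T_n$ is rate optimal. The restriction $d(n)=o(\sqrt n)$ turns out to prevent optimality whenever the averaged fraction of the grid tends to zero.

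The third contribution is that consistency needs neither smoothness nor an upper bound on $d(n)$.

The main new tool is a finite-sample lower deviation inequality for $T_n$ that holds for every copula. It is obtained by moving each grid point in a direction in which the signal can decrease only slowly. The other tools are classical. We use Doob's inequality twice, as in Cairoli (1970), the logarithmic blocking familiar from the law of the iterated logarithm, and the truncated second moment method; see Ingster and Suslina (2003).

Section 2 fixes the notation. Section 3 states the bounds on which the theory rests. The theorems are in Section 4, and Section 5 discusses them. All proofs are in the Supplementary Material.

## 2. Quantile dependence function and related test statistics

### 2.1. The statistic $T_n$

Let $(X_i,Y_i)$, $i=1,\dots,n$, $n\ge2$, be i.i.d. with continuous margins and copula $C$, and let $R_i,S_i$ be the marginal ranks. We test $\mathbb H_0: C(u,v)\equiv uv$ at a fixed level $\alpha\in(0,1)$. With $\chi(x)=\min(1,x_+)$, the empirical checkerboard copula is
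$$
\bar C_n(u,v)=\frac1n\sum_{i=1}^n\chi(nu-R_i+1)\,\chi(nv-S_i+1). \tag{1}
$$
It is a copula, and it is bilinear on each cell of the lattice with mesh $1/n$. Put
$$
w(u)=u(1-u),\qquad \lambda(u,v)=n\,w(u)w(v),
$$
and let $D(u,v)=C(u,v)-uv$ and $\bar D_n(u,v)=\bar C_n(u,v)-uv$. The quantile dependence function $q$ and its standardised estimate $\bar Q_n$ are given on $(0,1)^2$ by
$$
\sqrt n\,q=nD/\sqrt\lambda,\qquad \bar Q_n=n\bar D_n/\sqrt\lambda .
$$

Take an integer $d=d(n)\ge1$ and a number $t=t(n)\in(0,1)$. We do not require $d+1$ to be a power of 2. Set
$$
h=\frac1{d+1},\qquad \mathcal G=\{h,2h,\dots,dh\}^2,\qquad k=d^2-\lceil td^2\rceil+1,\qquad \tau=\frac k{d^2}.
$$
Thus $1-t<\tau\le1-t+d^{-2}$. For a function $f$ on $\mathcal G$, let $\|f\|_{(k)}$ be the mean of the $k$ largest values of $|f|$. This is a norm, it is monotone in $|f|$, and
$$
\frac1{d^2}\sum_{\mathcal G}|f|\le\|f\|_{(k)}\le\Big(\frac1k\sum_{\mathcal G}|f|^m\Big)^{1/m},\qquad m\ge1. \tag{2}
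$$
The statistic of Ćmiel and Ledwina (2024) is
$$
T_n=\|\bar Q_n\|_{(k)}.
$$
The test rejects $\mathbb H_0$ when $T_n>c_n$, where $c_n=\inf\{c:P_0(T_n>c)\le\alpha\}$.

### 2.2. A variant based on local maxima

For $(u,v)\in\mathcal G$, define
$$
Q_n^*(u,v)=\max\big\{|\bar Q_n(u',v')|:\ |u'-u|\le w(u)/2,\ |v'-v|\le w(v)/2\big\},
$$
and put $T_n^*=\|Q^*_n\|_{(k)}$. This is again a rank statistic, and $T_n^*\ge T_n$. Its critical value is denoted by $c_n^*$.

### 2.3. Separation from independence

We measure dependence by the population counterpart of $T_n$,
$$
\Theta_n(C)=\sqrt n\,\|q\|_{(k)}.
$$
If $\tau\to0$, then $\|q\|_{(k)}\to\sup|q|$ for each fixed $C$, because $q$ is continuous. The worst-case power of a test $\psi_n$ is
$$
\beta(\psi_n,\rho)=\inf\{E\psi_n:\ \Theta_n(C)\ge\rho\}.
$$
The infimum runs over all laws with continuous margins that satisfy the constraint, and $\inf\emptyset=1$. We write $\beta(T_n,\rho)$ and $\beta(T_n^*,\rho)$ for the two tests above.

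A sequence $s_n$ is the *separation rate* of $\psi_n$ if, for positive $\rho_n$, we have $\beta(\psi_n,\rho_n)\to1$ whenever $\rho_n/s_n\to\infty$, and $\limsup\beta(\psi_n,\rho_n)<1$ whenever $\rho_n/s_n\to0$.

Three quantities govern the results:
$$
\ell=\log\log\frac{e^e}{\tau},\qquad \gamma=\sqrt{\frac{\log(ek)}{n\tau}},\qquad
g=\min\Big\{d^{1/2},\ \tau^{-1/2},\ \Big(\frac nd\Big)^{1/4},\ \Big(\frac nk\Big)^{1/6}\Big\}.
$$
Note that $\ell\ge1$. The letter $A$ denotes positive absolute constants, which may change from line to line.

## 3. Finite-sample bounds and hard alternatives

In this section $1\le d<n$, and $t$ is arbitrary.

### 3.1. Behaviour under independence

**Proposition 1.** *Under $\mathbb H_0$,*
$$
E_0\big(T_n^*-2\sqrt\ell\,\big)_+\le A\{1+\gamma+(\ell\gamma)^{1/4}\}.
$$
*Consequently, $c_n\le c_n^*\le2\sqrt\ell+A\alpha^{-1}\{1+\gamma+(\ell\gamma)^{1/4}\}$.*

### 3.2. Behaviour under an arbitrary copula

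**Proposition 2.** *Let $C$ be any copula, $0\le\rho\le\Theta_n(C)$ and $0<\varepsilon\le1/2$. Put $K=1+\varepsilon\rho+\gamma/\varepsilon$. Then*
$$
E_C(\rho-T_n^*)_+\le AK, \tag{3}
$$
$$
E_C(\rho-T_n)_+\le A(K+nh\gamma), \tag{4}
$$
$$
E_C(\rho-200\,T_n)_+\le A(K+g). \tag{5}
$$

Inequality (4) gives the exact constant on fine grids, and (5) gives the rate on all grids.

### 3.3. Alternatives that escape detection

**Proposition 3.** *Let $\psi_n$ be any tests of level $\alpha$, and let $\rho_n>0$. Then $\limsup\beta(\psi_n,\rho_n)\le\alpha$ in each of the following cases:*

1. *$\tau\to0$ and $2\sqrt\ell-\rho_n\to\infty$;*
2. *$\rho_n\to0$;*
3. *$\gamma\to\infty$ and $\rho_n/\gamma\to0$.*

*This remains true when the margins are known to be uniform.*

**Proposition 4.** *If $g\to\infty$, then $\limsup\beta(T_n,g/24)<1$.*

The proofs explain the three quantities. The term $2\sqrt\ell$ is the price of not knowing at which of about $\log^2(1/\tau)$ pairs of quantile scales the dependence lies. The term $\gamma$ comes from a mass in a corner that is too small to be sampled. The term $g$ comes from dependence so close to the grid lines that the random error of the empirical quantiles carries it off the grid.

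## 4. Detection boundary, separation rates, and consistency

### 4.1. Main results

**Theorem 1.** *Suppose that $d(n)<n$ and $\tau\to0$. Let $x_n\to\infty$, arbitrarily slowly.*

1. *Every sequence of tests $\psi_n$ of level $\alpha$ satisfies*
$$\limsup\beta\big(\psi_n,\,2\sqrt\ell-x_n\big)\le\alpha .$$
2. *If $k\ge n\log^2n$ for large $n$, then $c_n=2\sqrt\ell+O(1)$ and*
$$\beta\big(T_n,\,2\sqrt\ell+x_n\big)\to1 .$$
3. *The conclusions of part 2 hold for $T_n^*$ and $c_n^*$ under the weaker condition $\ell\gamma=O(1)$.*

**Theorem 2.** *Let $d(n)<n$ and $t(n)\in(0,1)$ be arbitrary, and put $r_n=\sqrt\ell+\gamma$.*

1. *If $\rho_n/r_n\to0$, then $\limsup\beta(\psi_n,\rho_n)\le\alpha$ for all tests $\psi_n$ of level $\alpha$.*
2. *The separation rate of $T_n^*$ is $r_n$. Hence $r_n$ is the minimax rate.*
3. *The separation rate of $T_n$ is $r_n+g$. Hence $T_n$ is minimax rate optimal if and only if $g=O(r_n)$.*

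**Theorem 3.** *Let $d(n)\ge1$ and $t(n)\in(0,1)$ be arbitrary. The test based on $T_n$ is consistent against every copula other than the independence copula if and only if $d(n)\to\infty$.*

**Remark 1.** Ćmiel and Ledwina (2024, Appendix A.2) recommend
$$
d(n)=2^{\lfloor\log_2(n/2)\rfloor}-1,\qquad t(n)=1-\frac1{2\sqrt n}.
$$
Then $k$ is of order $n^{3/2}$ and $\ell=\log\log n+O(1)$. By Theorem 1, their test has power tending to one uniformly over all copulas with
$$
\|q\|_{(k)}\ge\frac{2\sqrt{\log\log n}+x_n}{\sqrt n}.
$$
If $x_n$ is replaced by $-x_n$, no test has asymptotic worst-case power above its level.

**Remark 2.** If $d<n$ and $n/d$ is bounded, then $g=O(1)$, so $T_n$ is rate optimal for every $t(n)$. Suppose instead that $d=O(\sqrt n)$ and $\tau\to0$. Then $\gamma\le d/\sqrt n=O(1)$, so $r_n$ is of order $\sqrt\ell$. Since $d\ge\tau^{-1/2}$, the term $g$ is at least of order $\tau^{-1/8}$. Thus $T_n$ is not rate optimal in this case.

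### 4.2. Illustration

Table 1 evaluates Theorem 2 in several cases. The choice $k=1$ gives the maximum of $|\bar Q_n|$ over the grid. Since $\Theta_n$ depends on $(d,k)$, the rates should be compared within a row.

**Table 1.** Separation rates on the scale of $\Theta_n$, for $d<n$.

| Grid | Smoothing | Minimax rate | Rate of $T_n$ |
|---|---|---|---|
| any | $t$ fixed | $1$ | $1$ |
| $d\asymp n$ | $\tau\asymp n^{-1/2}$ | $\sqrt{\log\log n}$ | $\sqrt{\log\log n}$ |
| $d\asymp n$ | $\tau\asymp n^{-1}$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| $d\asymp n^{1/2}$ | $\tau\asymp n^{-1/2}$ | $\sqrt{\log\log n}$ | $n^{1/12}$ |
| $d\asymp n^{1/3}$ | $k=1$ | $\sqrt{\log\log n}$ | $n^{1/6}$ |
| $d\asymp n^{3/5}$ | $k=1$ | $n^{1/10}$ | $n^{1/10}$ |

## 5. Conclusion and discussion

The results support the use of fine grids. A grid of order $n$ makes $T_n$ rate optimal for every degree of smoothing, and the tuning that Ćmiel and Ledwina found by simulation attains the exact boundary. On a coarse grid, taking local maxima before averaging restores optimality.

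We have not determined the limit law of $T_n$ or the power inside the bounded window of Theorem 1. The multivariate version of $q$ also remains to be treated.

---

# Supplementary Material

When dealing with rank statistics, we take the observations to be pairs $(U_i,V_i)$ with cdf $C$. Their marginal empirical cdf's are denoted by $F_n$ and $G_n$. We write $\operatorname{logit}u=\log\{u/(1-u)\}$.

## A.1. Auxiliary results

Let $\lambda_1\le\dots\le\lambda_{d^2}$ be the values of $\lambda$ on $\mathcal G$, and put
$$
\Gamma(u,v)=\min\big\{w(v)^{-1/2},\ h\sqrt{n\,w(v)/w(u)}\big\}.
$$

**Lemma A.1.** *We have*

1. *$\lambda_k\ge n\tau^2/256$;*
2. *$\|\lambda^{-1/2}\|_{(k)}\le A\gamma$, and $k^{-1}\sum_{j>k}\lambda_j^{-m}\le A\gamma^{2m}$ for $m=2$ and $m=8$;*
3. *$\|\Gamma\|_{(k)}\le Ag$.*

*Proof.* We use $w(ih)\ge\frac h2\min(i,d+1-i)$ and $h\ge1/(2d)$. In particular, at most $4z/h$ of the numbers $w(ih)$, $1\le i\le d$, are at most $z$.

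For part 1, put $z=\sqrt{\lambda_k/n}$. At least $k$ grid points satisfy $\min\{w(u),w(v)\}\le z$. Hence $k\le8dz/h\le16d^2z$.

For part 2, put $M=4\lambda_j/(nh^2)\ge1$. There are at most $M\log(eM)$ pairs of positive integers with product at most $M$. Therefore $j\le4M\log(eM)$, which implies $M\ge j/(4\log(ej))$. Thus
$$
\lambda_j^{-1}\le64\gamma^2\,\frac kj\,\frac{\log(ej)}{\log(ek)}.
$$
The right side is at most $64\gamma^2k/j$ for $j\le k$, and at most $256\gamma^2(k/j)^{3/4}$ for $j>k$. Summation gives both claims.

For part 3, $\Gamma\le w(v)^{-1/2}\le2\sqrt d$. Bounding the minimum by the geometric mean gives $\Gamma\le(2nh)^{1/4}$. If $\Gamma(u,v)\ge z$, then $w(v)\le z^{-2}$ and $w(u)\le nh^2z^{-4}$. The number of such points is at most $\min(8d^2z^{-2},16nz^{-6})$. So the $j$-th largest value of $\Gamma$ is at most $\min\{(8d^2/j)^{1/2},(16n/j)^{1/6}\}$. Averaging over $j\le k$ completes the proof. $\square$

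Let $\mathcal L=\{1/n,\dots,(n-1)/n\}^2$. The function $\bar D_n$ is bilinear on lattice cells and vanishes on the boundary of the square, and $\sqrt w$ is concave. Hence, for $(u,v)\in(0,1)^2$,
$$
|\bar Q_n(u,v)|\le\max\Big\{|\bar Q_n(p)|:\ p\in\mathcal L\cap\Big(\big\{\tfrac{\lfloor nu\rfloor}n,\tfrac{\lceil nu\rceil}n\big\}\times\big\{\tfrac{\lfloor nv\rfloor}n,\tfrac{\lceil nv\rceil}n\big\}\Big)\Big\}. \tag{A.1}
$$

Under $\mathbb H_0$, the count $N_{ij}=n\bar C_n(i/n,j/n)$ is hypergeometric. Its mean is $ij/n$ and its variance is $\nu\lambda(i/n,j/n)$, where $\nu=n/(n-1)$. Every hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov (1982); see also Greene and Wellner (2017)). Thus the inequalities of Bernstein and Rosenthal apply to $N_{ij}$.

An *$\eta$-block* is the set of points of $\mathcal L$ whose logit coordinates lie in a given axis-parallel square of side $\eta$.

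**Lemma A.2.** *Let $B$ be a nonempty $\eta$-block and $\lambda_B=\min_B\lambda$. For $x>0$,*
$$
P_0\Big(\max_B|\bar Q_n|>e^{\eta}\big(\sqrt{2\nu x}+x\lambda_B^{-1/2}\big)\Big)\le8e^{-x}.
$$

*Proof.* Define the uniform random permutation $\pi$ by $S_m=\pi(R_m)$. Given $\pi(1),\dots,\pi(i)$, the increment $N_{i+1,j}-N_{ij}$ has mean $(j-N_{ij})/(n-i)$. It follows that
$$
M_{ij}=\frac{N_{ij}-ij/n}{(n-i)(n-j)},\qquad 1\le i,j<n,
$$
is a martingale in $i$, with the same filtration for all $j$. By symmetry it is also a martingale in $j$ for each $i$.

Let $p_1=(i_1/n,j_1/n)$ be the upper right corner of $B$, and let $\theta>0$. The sequence $\max_{j\le j_1}e^{\theta M_{ij}}$ is a submartingale in $i$. Apply Doob's maximal inequality to it, and then Doob's $L^2$ inequality to the submartingale $e^{\theta M_{i_1j}/2}$. This gives
$$
P_0\Big(\max_{i\le i_1,\,j\le j_1}M_{ij}>y\Big)\le4e^{-\theta y}E_0e^{\theta M_{i_1j_1}}.
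$$
The same holds for $-M$.

At $(u,v)=(i/n,j/n)$ we have
$$
\bar Q_n(u,v)=n^{3/2}e^{-(\operatorname{logit}u+\operatorname{logit}v)/2}M_{ij}.
$$
On $B$, the factor multiplying $M_{ij}$ is at most $e^\eta$ times its value at $p_1$. Bernstein's bound for the moment generating function of $\bar Q_n(p_1)$, optimised over $\theta$, now yields
$$
P_0\big(\max_B|\bar Q_n|>e^\eta z\big)\le8\exp\Big\{-\frac{z^2}{2(\nu+z\lambda_B^{-1/2}/3)}\Big\}.
$$
Take $z=\sqrt{2\nu x}+x\lambda_B^{-1/2}$. $\square$

For the next lemma, let $d<n$, let $C$ be any copula, and let $0<\varepsilon\le1/2$. Put $\iota(y)=1$ for $y\le1/2$ and $\iota(y)=-1$ otherwise. Write $y^{[1]}=y$ and $y^{[-1]}=1-y$, so that $y^{[\iota(y)]}\le2w(y)$. On $\mathcal G$, define
$$
f=\sqrt n\,|q|,\qquad \Lambda=1+\varepsilon f+\frac{\lambda^{-1/2}}\varepsilon,\qquad \delta(u,v)=w(u)\min\{\varepsilon,\lambda(u,v)^{-1/2}\},
$$
and for $a\ge0$ let
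$$
\Psi(a;u,v)=\frac n{\sqrt{\lambda(u,v)}}\Big\{a\,w(v)+E\big(|F_n(u)-u|-a\big)_+\Big\}.
$$

**Lemma A.3.** *Let $p=(u,v)\in\mathcal G$, and let $s\in\{-1,1\}$ satisfy $sq(p)\ge0$. Take $a,b\ge0$ and $\iota'\in\{-1,1\}$ such that*
$$
p'=(u',v')=(u+s\iota(v)a,\ v+s\iota'b)\in[0,1]^2,\qquad (u')^{[\iota']}\le7w(u).
$$
*Then*
$$
E_C\Big(f(p)-\frac{sn\bar D_n(p')}{\sqrt{\lambda(p)}}\Big)_+\le A\{\Lambda(p)+\Psi(a;u,v)+\Psi(b;v,u)\}. \tag{A.2}
$$
*Moreover, if $\delta_0/\delta(u,v)\in[1/2,2]$, then*
$$
\Psi(a;u,v)\le A\Lambda(p)+
\begin{cases}
0,&a=\delta_0,\\
\min\{2nh\lambda(p)^{-1/2},\,w(v)^{-1/2}\},&\delta_0-2h\le a\le\delta_0,\\
h\sqrt{n\,w(v)/w(u)},&\delta_0\le a\le\delta_0+h.
\end{cases}\tag{A.3}
$$

*Proof.* Write $\lambda=\lambda(p)$, $\hat u=F_n(u)$, $\hat v=G_n(v)$, $I_i=\mathbb 1(U_i\le u)$ and $I_i'=\mathbb 1(V_i\le v)$. By (1),
$$
\bar C_n(\hat u,\hat v)=\frac1n\sum_iI_iI_i'. \tag{A.4}
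$$
Therefore
$$
\bar D_n(\hat u,\hat v)=\frac1n\sum_i(I_i-u)(I_i'-v)-(\hat u-u)(\hat v-v).
$$
Each summand has mean $D(p)$ and second moment $w(u)w(v)+(1-2u)(1-2v)D(p)$. The Cauchy–Schwarz inequality gives
$$
\frac n{\sqrt\lambda}E|\bar D_n(\hat u,\hat v)-D(p)|\le\sqrt{1+f(p)\lambda^{-1/2}}+n^{-1/2}\le A\Lambda(p). \tag{A.5}
$$

Since $\bar C_n$ is a copula, the difference quotients of $x\mapsto\bar D_n(x,y)$ lie in $[-y,1-y]$. Considering the two signs of $s\iota(x'-x)$ separately, we get for $\iota=\pm1$
$$
s\bar D_n(x',y)\ge s\bar D_n(x,y)-y^{[\iota]}|x'-x|-\big(s\iota(x-x')\big)_+ .
$$
The same holds in the second coordinate. Move from $(\hat u,\hat v)$ to $(u',\hat v)$ and then to $(u',v')$. This shows that $s\bar D_n(\hat u,\hat v)-s\bar D_n(p')$ is at most
$$
\hat v^{[\iota(v)]}(a+|\hat u-u|)+(|\hat u-u|-a)_++7w(u)(b+|\hat v-v|)+(|\hat v-v|-b)_+ . \tag{A.6}
$$
As $w(v)\ge1/(2n)$, the $L^2$ norm of $\hat v^{[\iota(v)]}$ is at most $2w(v)+\sqrt{w(v)/n}\le4w(v)$. The first term of (A.6) thus has mean at most $4w(v)\{a+\sqrt{w(u)/n}\}$. Also
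$$
n\lambda^{-1/2}w(v)\sqrt{w(u)/n}=\sqrt{w(v)}\le1,
$$
and likewise with $u$ and $v$ exchanged. Together with (A.5), this proves (A.2).

To prove (A.3), use $(|x|-\delta_0)_+\le x^2/(4\delta_0)$. It gives
$$
\Psi(\delta_0;u,v)\le\frac{n\delta_0w(v)}{\sqrt\lambda}+\frac{w(u)}{4\delta_0\sqrt\lambda}\le2+\frac12\max\Big(1,\frac{\lambda^{-1/2}}\varepsilon\Big).
$$
Increasing $a$ from $\delta_0$ by at most $h$ adds at most $nh\,w(v)\lambda^{-1/2}=h\sqrt{nw(v)/w(u)}$. Decreasing it by at most $2h$ adds at most $2nh\lambda^{-1/2}$. Finally, for $a\le\delta_0$, the bound $E|\hat u-u|\le\sqrt{w(u)/n}$ yields $\Psi(a;u,v)\le2+w(v)^{-1/2}$. $\square$

**Lemma A.4.** *Fix $v_0\in(0,1)$ and finitely many disjoint windows $[x,x+\omega]\subset(0,1)$. Let $\mathcal E$ be the event that, for each window, $[F_n(x),F_n(x+\omega)]$ lies in some interval $[jh,(j+1)h]$ with $j$ an integer. There is a copula $C$, depending only on $v_0$ and the windows, such that for each window*
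$$
D(x+v_0\omega,v)=(1-v_0)\omega v,\qquad 0\le v\le v_0,
$$
*and $P_C(T_n\le c_n)\ge(1-\alpha)P(\mathcal E)$.*

*Proof.* Let $(U,V)$ be uniform on the square. If $U$ lies in no window, set $U'=U$. If $U=x+\omega z$ lies in the window $[x,x+\omega]$, set
$$
U'=\begin{cases}x+v_0\omega z,&V\le v_0,\\ x+v_0\omega+(1-v_0)\omega z,&V>v_0.\end{cases}
$$
Then $U'$ is uniform. The cdf $C$ of $(U',V)$ satisfies $C(x+v_0\omega,v)=(x+\omega)v$ for $v\le v_0$, which is the first claim.

Apply this map to a null sample. It permutes the first ranks only within windows. On $\mathcal E$, all ranks $R$ belonging to a given window satisfy $njh\le R-1$ and $R\le n(j+1)h$ for a common $j$. They therefore have the same score $\chi(nu-R+1)$ at every grid value $u$. By (1), $T_n$ is unchanged. The event $\mathcal E$ depends only on the order statistics of the $U_i$, which are independent of the ranks of the null sample. The second claim follows. $\square$

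## A.2. Proofs

### A.2.1. Proof of Proposition 1

Let $p=(u,v)\in\mathcal G$. Each of $u,1-u,v,1-v$ is at least $1/n$. By (A.1), $Q_n^*(p)\le\max_{B(p)}|\bar Q_n|$, where $B(p)$ consists of the points $(u',v')\in\mathcal L$ for which
$$
\frac{u'}u,\ \frac{1-u'}{1-u},\ \frac{v'}v,\ \frac{1-v'}{1-v}\ \in\Big[\frac14,\frac52\Big].
$$
On $B(p)$ we have $\lambda\ge\lambda(p)/256$, and $B(p)$ is a union of at most 25 product sets with logit sides at most 1. The proof of Lemma A.2 applies to each of them with $\eta=1$. Integrating the tail bound gives
$$
\{E_0Q_n^*(p)^{16}\}^{1/16}\le A\{1+\lambda(p)^{-1/2}\}. \tag{A.7}
$$

Split $\mathcal G$ into three sets. Let $\mathcal G_1$ consist of $k$ points with the smallest values of $\lambda$. Let $\mathcal G_2$ consist of the other points with $\lambda<\ell^2$, and let $\mathcal G_3$ be the rest.

By (A.7) and Lemma A.1,
$$
E_0\|Q_n^*\mathbb 1_{\mathcal G_1}\|_{(k)}=\frac1k\sum_{\mathcal G_1}E_0Q_n^*\le A(1+\gamma).
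$$
On $\mathcal G_2$ we have $1\le\ell^4\lambda^{-2}$. So (2), (A.7) and Lemma A.1 give
$$
E_0\|Q_n^*\mathbb 1_{\mathcal G_2}\|_{(k)}\le A\Big\{\frac1k\sum_{j>k}\big(\ell^4\lambda_j^{-2}+\lambda_j^{-8}\big)\Big\}^{1/16}\le A\{(\ell\gamma)^{1/4}+\gamma\}.
$$

For $p\in\mathcal G_3$, part 1 of Lemma A.1 shows that $\lambda\ge\max(\ell^2,n\tau^2)/A$ on $B(p)$. The logit coordinates of these points are thus at most $Ae^\ell$ in absolute value. Cover them by at most $A\ell^2e^{2\ell}$ blocks with $\eta=1/\ell$, each containing one of them. Since $\log w(u)$ is a 1-Lipschitz function of $\operatorname{logit}u$, every such block has $\lambda_B\ge\ell^2/A$.

Apply Lemma A.2 with $x=2\ell+2\log\ell+y$, where $y>0$. We have
$$
\sqrt{2x}\le2\sqrt\ell+1+y,\qquad x/\ell\le4+y,\qquad e^{1/\ell}\sqrt\nu\le1+A/\ell .
$$
The last inequality uses $\tau\ge n^{-2}$. The union bound gives
$$
P_0\Big(\max_{\mathcal G_3}Q_n^*>2\sqrt\ell+A(1+y)\Big)\le Ae^{-y}.
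$$
Hence $E_0(\|Q_n^*\mathbb 1_{\mathcal G_3}\|_{(k)}-2\sqrt\ell)_+\le A$. The triangle inequality proves the first assertion, and Markov's inequality the second. $\square$

### A.2.2. Proof of Proposition 2

Write $\Theta=\Theta_n(C)$, which we may assume to be positive. For $T\ge0$,
$$
(\rho-T)_+\le\frac\rho\Theta(\Theta-T)_+,\qquad(\Theta-T)_+\le\varepsilon\Theta+\big(\Theta-(1+\varepsilon)T\big)_+ .
$$
So it suffices to take $\rho=\Theta$, and in (3) and (4) we may multiply the statistic by $1+\varepsilon$.

Let $\mathcal T$ consist of $k$ grid points with the largest values of $f$. Let $s(p)$ be the sign of $q(p)$, with $s(p)=1$ if $q(p)=0$. By Lemma A.1,
$$
\frac1k\sum_{\mathcal T}f=\Theta,\qquad\frac1k\sum_{\mathcal T}\Lambda\le AK. \tag{A.8}
$$

*Proof of (3).* Apply Lemma A.3 to $p\in\mathcal T$ with $a=\delta(u,v)$, $b=\delta(v,u)$ and $\iota'=\iota(u)$. We have $a\le\varepsilon w(u)$ and $b\le\varepsilon w(v)$, and $w$ is 1-Lipschitz. Hence $\lambda(p')\le(1+\varepsilon)^2\lambda(p)$ and
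$$
n|\bar D_n(p')|/\sqrt{\lambda(p)}\le(1+\varepsilon)Q_n^*(p).
$$
Average (A.2) over $\mathcal T$, and use (A.8) and the first case of (A.3).

*Proof of (4).* Now the shifted points must lie on the grid and must rarely coincide. We achieve this by random rounding. Let $\xi_1,\xi_2$ be independent and uniform on $(0,1)$. For $s=\pm1$, define a horizontal and a vertical shift by
$$
\Phi_s(u,v)=\Big(u+s\iota(v)h\big\lfloor\delta(u,v)/h-\xi_1\big\rfloor_+,\ v\Big),
$$
$$
\Phi_s'(u,v)=\Big(u,\ v+s\iota(u)h\big\lfloor\delta(v,u)/h-\xi_2\big\rfloor_+\Big).
$$
Since $\delta(u,v)<\min(u,1-u)$, both send $\mathcal G$ into itself.

For fixed $v$, the quantity $\delta(u,v)=\min\{\varepsilon w(u),\sqrt{w(u)/(nw(v))}\}$ is an increasing concave function of $w(u)$ with slope at most $\varepsilon$. It is therefore $\varepsilon$-Lipschitz in $u$. At neighbouring points of a row, the integer parts in $\Phi_s$ differ by at most one, and they differ with probability at most $\varepsilon$. In particular, $\Phi_s$ is nondecreasing along each row.

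Call a point *bad for $\Phi_s$* if it has the same image as its right neighbour. Each point is bad with probability at most $\varepsilon$, and $\Phi_s$ is injective on the other points. The same holds for $\Phi_s'$, with columns in place of rows.

Discard $p\in\mathcal T$ if $p$ is bad for $\Phi_{s(p)}$ or $\Phi_{s(p)}(p)$ is bad for $\Phi'_{s(p)}$. By the independence of $\xi_1$ and $\xi_2$, this has probability at most $2\varepsilon$. We can therefore fix values of $\xi_1,\xi_2$, not depending on the data, such that the retained set $\mathcal T'$ satisfies
$$
\frac1k\sum_{\mathcal T'}f\ge(1-2\varepsilon)\Theta. \tag{A.9}
$$

Put $p'=(u',v')=\Phi'_{s(p)}\Phi_{s(p)}(p)$. The map $p\mapsto(s(p),p')$ is injective on $\mathcal T'$, and there are at most $k$ distinct points $p'$. As before, $\lambda(p')\le(1+\varepsilon)^2\lambda(p)$. Since $x_++(-x)_+=|x|$, it follows that
$$
\frac1k\sum_{p\in\mathcal T'}\frac{s(p)\,n\bar D_n(p')}{\sqrt{\lambda(p)}}\le\frac{1+\varepsilon}k\sum_{p\in\mathcal T'}\big(s(p)\bar Q_n(p')\big)_+\le(1+\varepsilon)T_n. \tag{A.10}
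$$

Lemma A.3 applies with $\iota'=\iota(u')$, because $(u')^{[\iota']}\le2w(u')\le3w(u)$. The shifts satisfy
$$
\delta(u,v)-2h\le a\le\delta(u,v),\qquad\delta(v,u')-2h\le b\le\delta(v,u'),
$$
and $\delta(v,u')/\delta(v,u)\in[1/2,2]$. By the second case of (A.3), the right side of (A.2) is at most $A\{\Lambda(p)+nh\lambda(p)^{-1/2}\}$. Sum over $\mathcal T'$, and use (A.8)–(A.10) and Lemma A.1. This gives (4).

*Proof of (5).* Keep $\mathcal T'$, the points $p'$ and the directions of both shifts, but change the lengths as follows:

- if $\Gamma(u,v)<w(v)^{-1/2}$, replace $a$ by $h\lceil\delta(u,v)/h\rceil$;
- if $\Gamma(v,u)<w(u)^{-1/2}$, replace $b$ by $h\lceil\delta(v,u')/h\rceil$.

The resulting point $p''=(u'',v'')$ lies in $\{0,h,\dots,1\}^2$ and differs from $p'$ by at most $2h$ in each coordinate. Since $h\le2\min\{w(u),w(v)\}$, we have $(u'')^{[\iota(u')]}\le7w(u)$ and $\lambda(p'')\le16\lambda(p)$.

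Each grid point equals $p''$ for at most $2\cdot25$ points $p\in\mathcal T'$, and $\bar D_n$ vanishes on the boundary of the square. Therefore
$$
\frac1k\sum_{p\in\mathcal T'}\frac{n|\bar D_n(p'')|}{\sqrt{\lambda(p)}}\le4\cdot50\,T_n .
$$
By the last two cases of (A.3), the right side of (A.2) for $p''$ is at most $A\{\Lambda(p)+\Gamma(u,v)+\Gamma(v,u)\}$. Now (A.8), (A.9) and part 3 of Lemma A.1 give (5). $\square$

### A.2.3. Proof of Proposition 3

All alternatives below have uniform margins. For $a\in(0,1)$, let
$$
\varphi_a(x)=\{a-\mathbb 1(x\le a)\}/\sqrt{w(a)}.
$$
These are the step functions through which Ćmiel and Ledwina (2024) express $q(u,v)=E_C\varphi_u(U)\varphi_v(V)$. They have mean zero, and
$$
\int_0^1\varphi_a\varphi_u=e^{-|\operatorname{logit}a-\operatorname{logit}u|/2}.
$$
Whenever $1+\theta\varphi_a(x)\varphi_b(y)$ is nonnegative, it is a copula density, and the copula has
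$$
q(u,v)=\theta\exp\big\{-\tfrac12|\operatorname{logit}u-\operatorname{logit}a|-\tfrac12|\operatorname{logit}v-\operatorname{logit}b|\big\}. \tag{A.11}
$$

*Case 1.* Put $\mu=\rho_n+1$, so that $\mu\le2\sqrt\ell$ for large $n$. Set
$$
\theta=\frac\mu{\sqrt n},\qquad J=\Big\lfloor\frac{\log(1/\tau)}{20\ell}\Big\rfloor,\qquad a_i=\frac1{1+e^{i\ell}},\quad1\le i\le J.
$$
Let $Z_{ij}(x,y)=\theta\varphi_{a_i}(x)\varphi_{a_j}(y)$. Since $|\varphi_{a_i}|\le e^{i\ell/2}$ and $e^{J\ell}\le\tau^{-1/20}\le n^{1/10}$, we have $|Z_{ij}|\le\mu n^{-2/5}\to0$. For large $n$, let $C_{ij}$ be the copula with density $1+Z_{ij}$. All estimates below are uniform in $i,j$.

The square $[a_i,a_i+2\sqrt\tau]\times[a_j,a_j+2\sqrt\tau]$ contains at least $k$ grid points. Also $\tau^{1/20}/2\le a_i\le1/(1+e)$. By (A.11), for large $n$,
$$
\Theta_n(C_{ij})\ge\mu\exp(-A\tau^{9/20})\ge\mu-1=\rho_n .
$$

Let $L_{ij}=\prod_m\{1+Z_{ij}(U_m,V_m)\}$ be the likelihood ratio. We have $E_0Z_{ij}=0$ and $E_0Z_{ij}^2=\theta^2$. By Taylor's formula, under $C_{ij}$ the variable $\log L_{ij}$ has mean $\mu^2/2+O(\mu^3n^{-2/5})$ and variance at most $2\mu^2\le8\ell$. Moreover,
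$$
\log(J^2/\ell)-\frac{\mu^2}2=2\ell-\frac{\mu^2}2-3\log\ell+O(1)\ge(2\sqrt\ell-\mu)\sqrt\ell-3\log\ell+O(1).
$$
Since $2\sqrt\ell-\mu\to\infty$, Chebyshev's inequality gives $P_{C_{ij}}(L_{ij}>J^2/\ell)\to0$.

Define
$$
L=J^{-2}\sum_{i,j}L_{ij},\qquad\tilde L=J^{-2}\sum_{i,j}L_{ij}\mathbb 1(L_{ij}\le J^2/\ell).
$$
We have just shown that $E_0|L-\tilde L|=1-E_0\tilde L\to0$. For $(i,j)\ne(i',j')$,
$$
E_0L_{ij}L_{i'j'}\le(1+\theta^2e^{-\ell/2})^n\le\exp(4\ell e^{-\ell/2})\to1 .
$$
The diagonal terms contribute at most $1/\ell$ to $E_0\tilde L^2$. Hence $\operatorname{Var}_0\tilde L\to0$, and so $E_0|L-1|\to0$. The average power of $\psi_n$ over the $C_{ij}$ is $E_0\psi_nL\le\alpha+o(1)$.

*Case 2.* Take $a=b=1/2$ and $\theta=12\rho_n/\sqrt n$. By (A.11), $q\ge\theta/3$ on $[1/4,3/4]^2$, which contains at least a quarter of the grid points. So (2) gives $\Theta_n\ge\rho_n$. The likelihood ratio has second moment $(1+\theta^2)^n\to1$, and the claim follows.

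*Case 3.* We have $\gamma^2=d^2\log(ek)/(nk)\le d^2/n$. Hence $d\to\infty$, and $k\le d^2\log(en^2)/n\le d^{3/2}$ for large $n$.

Put $M=A_1k/\log(ek)\ge A_1$, where $A_1$ is a large absolute constant. The number of integer pairs with $M^{2/5}\le i\le M^{3/5}$ and $1\le j\le M/i$ is at least $\frac1{10}M\log M\ge k$. These pairs satisfy $i,j\le M^{3/5}=O(d^{9/10})$. So $ih,jh\le1/2$ for large $n$.

Let $\zeta=2\sqrt{A_1}\,\rho_n/(n\gamma)=o(1/n)$. Consider the copula with density $1/\zeta$ on $[0,\zeta]^2$, density $1/(1-\zeta)$ on $(\zeta,1]^2$, and density zero elsewhere. For $\zeta\le u,v\le1/2$,
$$
q(u,v)=\frac\zeta{1-\zeta}\sqrt{\frac{(1-u)(1-v)}{uv}}\ge\frac\zeta{2\sqrt{uv}} .
$$
Since $\zeta\le h$ for large $n$, the points $(ih,jh)$ found above give
$$
\Theta_n\ge\frac{\sqrt n\,\zeta d}{2\sqrt M}=\rho_n .
$$
The total variation distance between a sample from this copula and a null sample is at most $2n\zeta\to0$. $\square$

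### A.2.4. Proof of Proposition 4

Put
$$
v_0=\frac{32}{g^2},\qquad m=\Big\lceil\frac{4kh}{v_0}\Big\rceil,\qquad u_0=mh,\qquad\sigma=\sqrt{\frac{u_0}n},\qquad\omega=\frac\sigma{v_0}.
$$
By the definition of $g$, we have $32h\le v_0\to0$ and $nu_0\ge nh\to\infty$. We also have
$$
u_0\le h+\frac{kh^2g^2}8\le h+\frac18,\qquad\Big(\frac{32\omega}h\Big)^2=\frac{g^4u_0}{nh^2}\le\frac{g^4}{nh}+\frac{kg^6}{8n}\le3 .
$$
Hence $\sigma\le\omega\le h/4$ for large $n$.

Apply Lemma A.4 to the windows $[jh-\sigma,\ jh-\sigma+\omega]$, $m<j\le2m$. They are disjoint and lie in $[u_0,3u_0]$. There are at least $mv_0/(4h)\ge k$ grid points $(jh,v)$ with $m<j\le2m$ and $v_0/2\le v\le v_0$. At each of them,
$$
\sqrt n\,q(jh,v)\ge\frac{\sqrt n\,\omega v}{2\sqrt{2u_0v}}\ge\frac1{4\sqrt{v_0}}\ge\frac g{24}.
$$
Thus $\Theta_n(C)\ge g/24$.

It remains to show that $\liminf P(\mathcal E)>0$. Let
$$
W_n(z)=\{F_n(u_0z)-u_0z\}/\sigma,\qquad0\le z\le3.
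$$
If $1<W_n<2$ on $[1,3]$, then $F_n(jh-\sigma)>jh$ and $F_n(jh-\sigma+\omega)<(j+1)h$ for every window. So $\mathcal E$ occurs.

Every subsequence has a further one along which $u_0\to\bar u\in[0,1/8]$. Since $nu_0\to\infty$, the functional central limit theorem for the uniform empirical process applies, in its local form when $\bar u=0$. It shows that $W_n$ converges weakly to the continuous centred Gaussian process with covariance $\min(z,z')-\bar uzz'$. This is a Brownian motion, or a Brownian bridge of length at least 8 restricted to $[0,3]$. It stays in $(1,2)$ throughout $[1,3]$ with positive probability. The portmanteau theorem completes the proof. $\square$

The proofs of Propositions 3 and 4 apply unchanged along subsequences. We use this below.

### A.2.5. Proof of Theorem 1

Part 1 is case 1 of Proposition 3, since $\beta(\psi_n,\rho)\le\alpha$ trivially for $\rho\le0$.

For part 2, the inequalities $n\log^2n\le k\le n^2$ and $nh\ge1$ give
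$$
\gamma\le nh\gamma\le\sqrt{n\log(ek)/k}=O\big((\log n)^{-1/2}\big).
$$
As $\ell=O(\log\log n)$, we get $\ell\gamma\to0$. By Proposition 1, $c_n\le2\sqrt\ell+O(1)$.

Apply (4) with $\varepsilon=1/(2\sqrt\ell)$. Markov's inequality gives, uniformly in $c_n<\rho\le3\sqrt\ell$,
$$
1-\beta(T_n,\rho)\le\frac{O(1)}{\rho-c_n}. \tag{A.12}
$$
Take $\rho=2\sqrt\ell+\min(x_n,\sqrt\ell)$. Since $\beta$ is nondecreasing in $\rho$, we obtain $\beta(T_n,2\sqrt\ell+x_n)\to1$.

Suppose that $2\sqrt\ell-c_n\to\infty$ along a subsequence. Then (A.12) with $\rho=\sqrt\ell+c_n/2$ contradicts case 1 of Proposition 3. Hence $c_n=2\sqrt\ell+O(1)$.

Part 3 follows in the same way, with (3) in place of (4). $\square$

### A.2.6. Proof of Theorem 2

Every subsequence has a further one along which one of the following holds: $r_n$ is bounded; $\sqrt\ell\ge\gamma$ and $\ell\to\infty$; or $\gamma\ge\sqrt\ell$ and $\gamma\to\infty$. If $\rho_n/r_n\to0$, then case 2, 1 or 3 of Proposition 3 applies, respectively. This proves part 1.

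We have $(\ell\gamma)^{1/4}\le\sqrt\ell+\sqrt\gamma\le2r_n$. So Proposition 1 gives $c_n\le c_n^*=O(r_n)$. Let $\rho_n/(r_n+g)\to\infty$ and fix $\varepsilon\in(0,1/2]$. By (5) and Markov's inequality, for large $n$,
$$
1-\beta(T_n,\rho_n)\le\frac{A(1+\varepsilon\rho_n+\gamma/\varepsilon+g)}{\rho_n-200c_n}=A\varepsilon+o(1).
$$
As $\varepsilon$ is arbitrary, $\beta(T_n,\rho_n)\to1$. The same argument with (3) gives $\beta(T_n^*,\rho_n)\to1$ when $\rho_n/r_n\to\infty$. Together with part 1, this proves part 2.

Finally, let $\rho_n/(r_n+g)\to0$, and suppose that $\beta(T_n,\rho_n)\to1$ along a subsequence. Along a further subsequence, either $g=O(r_n)$ or $g/r_n\to\infty$. The first case contradicts part 1, and the second contradicts Proposition 4. This completes part 3. $\square$

### A.2.7. Proof of Theorem 3

For any $d$, (A.1) gives $T_n\le\max_{\mathcal L}|\bar Q_n|$. Rosenthal's inequality yields $E_0\bar Q_n^6\le A(1+\lambda^{-2})$ on $\mathcal L$. Since
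$$
\lambda(i/n,j/n)\ge\frac{\min(i,n-i)\min(j,n-j)}{4n},
$$
summation over $\mathcal L$ gives $E_0T_n^6\le An^2$. Thus $c_n=O(n^{1/3})$.

Let $d\to\infty$ and $D\not\equiv0$. By (A.4), the Lipschitz property of copulas and the Glivenko–Cantelli theorem, $\bar C_n\to C$ uniformly, almost surely. By (2) and the convergence of Riemann sums,
$$
\frac{T_n}{\sqrt n}\ge\frac4{d^2}\sum_{\mathcal G}|\bar D_n|\longrightarrow4\int_0^1\!\!\int_0^1|D|>0\qquad\text{almost surely.}
$$
Hence the test is consistent.

Conversely, suppose that $d(n)\not\to\infty$, so that $d$ is constant along a subsequence. Apply Lemma A.4 with $v_0=1/2$ and the single window $[h/3,2h/3]$. This gives a fixed copula with $D\not\equiv0$. Along the subsequence,
$$
P(\mathcal E)\ge P\{F_n(2h/3)\le h\}\to1,
$$
so the power against this copula is at most $\alpha+o(1)$. $\square$
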